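# ON THE LIMITS OF RELATIVE APPROXIMATION FOR BOX-CONSTRAINED TOTAL LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Xia and Han gave a relative $4/7$-approximation for box-constrained total least squares (BTLS) on zero-centered boxes. We show that the attainable accuracy is governed by a number $\kappa\le n$ depending only on the box. For every box, a relative $\epsilon$-approximate solution can be found in time $2^{O(\kappa/\epsilon)}$ times a polynomial. Under the gap exponential time hypothesis (Gap-ETH), this exponent is optimal up to a constant factor on centered cubes of every fixed width. For the unit box $[-1,1]^n$, any constant multiple of $1/\log n$ is attainable in polynomial time, while $o(1/\log n)$ is impossible under Gap-ETH. A polynomial-time computable sequence of boxes has a polynomial-time approximation scheme if $\kappa=O(\log n)$, and under Gap-ETH it has none if $\kappa/\log n\to\infty$. We also study a hierarchy of SDP relaxations whose first order is at least as tight as the enhanced SDP of Xu, Xia and Han. Unconditionally, its worst-case relative error on the unit box is $\Theta(1/t)$ at every order $t$ up to a constant fraction of $n$.

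## 1. Introduction

This paper asks how accurately one can efficiently solve

$$
\text{(BTLS)}\qquad \min\ f(x)=\frac{\|Ax-b\|^2}{x^Tx+1}\qquad \text{s.t.}\quad x\in B=[l,u]\subset\mathbb R^n,
$$

where $A,b,l,u$ are rational and $l_i<u_i$ for all $i$. Let $\underline p$ and $\overline p$ be the minimum and maximum of $f$ on $B$, and put $R=\overline p-\underline p$. A point $x\in B$ is a *relative $\epsilon$-approximate solution* if $f(x)-\underline p\le\epsilon R$.

Without the box, this is the total least squares problem, which is solved by a singular value decomposition [7]. Beck and Teboulle [3] introduced (BTLS) together with a semidefinite programming (SDP) relaxation. Xu, Xia and Han [20] proved NP-hardness and gave an exact $O(3^nn^3)$ algorithm. For $l=-u$, they obtained expected relative error $4/7$ from the rounding of Nesterov [15] and Ye [21]. They also proposed an enhanced relaxation (ISDP) and asked whether it leads to a better approximation.

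The constant $4/7$ is the same for all centered boxes. However, the denominator $D(x)=x^Tx+1$ is not scale invariant, and we show that the size of the box is decisive. Let $a$ be the point of $B$ nearest to the origin, and put

$$
s^2=D(a),\qquad r_i=\min\{a_i-l_i,\ u_i-a_i\}.
$$

Number the coordinates so that $r_1\le\dots\le r_n$, and define

$$
S_k=\frac{r_1^2+\dots+r_k^2}{s^2},\qquad \kappa=\max_{1\le k\le n}\frac{k}{1+S_k}.\tag{1}
$$

Let $k^*$ be the largest maximizer. The number $s^2(1+S_k)$ is the least denominator at a feasible point with at least $k$ active bounds. The cube $[-\rho,\rho]^n$ has $k^*=n$ and $\kappa=n/(1+n\rho^2)<\rho^{-2}$. The image box $[0,255]^n$ of [20] has $\kappa=k^*=n$.

Our first contribution is a lower bound with a matching algorithm. On any box, relative error of order $1/(1+S_k)$ suffices to solve a gap satisfiability problem of size proportional to $k$. Conversely, relative error $\epsilon$ can always be reached in time $2^{O(\kappa/\epsilon)}$ times a polynomial. Under Gap-ETH, the best polynomial-time relative error on $[-\rho,\rho]^n$, for polynomial-time computable $\rho=\rho_n$, therefore has order

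$$
\min\Big\{1,\ \frac1{\rho^2\log n}\Big\}.
$$

In particular, on the unit box $4/7$ can be improved to order $1/\log n$ and, under Gap-ETH, no further.

Our second contribution needs no complexity assumption. We consider moment relaxations [13], the first of which is at least as tight as (ISDP). On every box, order $t$ has relative error $O(\kappa/t)$. We construct instances attaining this rate whenever $\kappa\le t\le k^*/C_1$, where $C_1$ is an absolute constant.

Both upper bounds come from one observation: after a change of variables, the $j$-th negative eigenvalue of the relevant quadratic form has size $O(\kappa R/j)$. The closest algorithmic work is that of Vavasis [19], who places a grid on the concave directions of a quadratic program. His running time is exponential in their number, which can be $n-1$ on the unit box, as in the hard instances of [20]. Our alternative between finding a good vector in a large subspace and searching a small one has a precedent in [1].

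Eigenvalue-dependent guarantees for moment relaxations appear in [10], and the localization of moments by reweighting in [2, 11]. We use the kernel method of Fang and Fawzi [5], who proved the rate $O(n^2/t^2)$ on the whole sphere for $t=\Omega(n)$. Applying it separately to dyadic groups of eigenvalues removes the dependence on $n$. Our lower bounds use the conflict graph of [6] and the parity systems of [9, 17].

Section 2 proves the hardness results, and Section 3 gives the algorithm. Section 4 constructs the examples for the SDP relaxations, and Section 5 proves the matching convergence rate. Section 6 lists what remains open.

**Notations.** The optimal value of a problem is $v(\cdot)$. The input length, including that of $\epsilon$, is $L$. Logarithms have base two. For $w=(y,z)\in\mathbb R^{n+1}$, put

$$
g(w)=\|Ay-bz\|^2,\qquad q_\lambda(w)=g(w)-\lambda\|w\|^2 .
$$

The linear forms $u_iz-y_i$ and $y_i-l_iz$, and also their coefficient vectors, are denoted by $\ell_1,\dots,\ell_{2n}$. The form $z$ is a nonnegative combination of them. Let $K$ be the cone on which they are all nonnegative. Every nonzero $w\in K$ satisfies $z>0$, $y/z\in B$ and $f(y/z)=g(w)/\|w\|^2$.

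## 2. Hardness of approximation

This section builds hard instances on an arbitrary prescribed box. We need two elementary facts. For $x\in B$,

$$
D(x)=s^2+\|x-a\|^2+2a^T(x-a)\ge s^2+\|x-a\|^2.\tag{2}
$$

Also, since $S_k/k$ is nondecreasing,

$$
\kappa\le k^*,\qquad S_k\le k/\kappa\quad\text{for } k\le k^*.\tag{3}
$$

A *$\Delta$-system* is a list of $M$ Boolean constraints, each involving at most three variables and having at most seven satisfying local assignments, such that every variable occurs in at most $\Delta$ constraints. It is *$\gamma$-far* if every assignment violates at least $\gamma M$ constraints.

**Lemma 1.** *Fix $\Delta\ge1$ and $\gamma\in(0,1]$. There is $c_0>0$ with the following property. Given a $\Delta$-system and a box with $n\ge k:=7M$, one can construct in polynomial time rational $A,b,\lambda_0$ and $\theta>0$ such that*

$$
\theta\ge\frac{c_0R}{1+S_k}.
$$

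*If the system is satisfiable, then $\underline p=\lambda_0$. If it is $\gamma$-far, then $\underline p\ge\lambda_0+\theta$.*

**Proof.** We may take $\gamma$ rational. Assign a distinct coordinate $i\le k$ to every pair $(C,\alpha)$, where $C$ is a constraint and $\alpha$ is a local assignment satisfying it. Let $I$ be the set of these coordinates. Two of them *conflict* if their local assignments disagree on a variable.

For $i\in I$, let $\tilde x_i$ be an endpoint of $[l_i,u_i]$ nearest to $a_i$. For $i\notin I$, let $\tilde x_i=a_i$. Since $r_i>0$ forces $a_i=0$, we have

$$
\|\tilde x-a\|^2\le s^2S_k,\qquad D(\tilde x)\le s^2(1+S_k).
$$

Choose a rational $\delta>0$ with $s^2(1+S_k)\le k\delta^2\le2s^2(1+S_k)$. The functions

$$
p_i(x)=\frac{|x_i-\tilde x_i|}{\min\{\delta,u_i-l_i\}}\quad(i\in I),\qquad
p_i(x)=\frac{x_i-\tilde x_i}{\delta}\quad(i\notin I)
$$

are affine on $B$. Let $\pi_C$ be the sum of the $p_i$ belonging to $C$, and define the quadratic polynomial

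$$
\Psi(x)=\sum_C(\pi_C-1)^2+\sum_{\{i,j\}\text{ conflicting}}p_ip_j+\sum_{i\notin I}p_i^2 .
$$

It is nonnegative on $B$.

For large $\lambda_0$, the matrix of the homogenization of $\lambda_0D+\Psi$ is diagonally dominant. It is therefore a nonnegative rational combination of squares of rational linear forms. A coefficient $h/h'=hh'/h'^2$ is a sum of polynomially many rational squares, by the binary expansion of $hh'$. This gives rational $A,b$ with

$$
f=\lambda_0+\Psi/D.
$$

If the system is satisfiable, set $p_i=1$ for the pairs that agree with a fixed satisfying assignment, and $p_i=0$ for all other $i$. This defines a point of $B$ with $\Psi=0$, so $\underline p=\lambda_0$.

Next we bound $R$, for any system. Each coordinate has at most $21\Delta$ conflicts, so $\Psi\le18\Delta(k+\|p\|^2)$ on $B$. A coordinate in $I$ with $u_i-l_i<\delta$ has $p_i\le1$. Hence, by (2),

$$
k+\|p\|^2\le2k+\frac{2\|x-a\|^2+2s^2S_k}{\delta^2}\le\frac{4k}{s^2}D(x).
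$$

It follows that

$$
R\le\frac{72\Delta k}{s^2}\le\frac{144\Delta(1+S_k)}{\delta^2}.\tag{4}
$$

Finally, suppose that the system is $\gamma$-far, and fix $x\in B$. Discard each constraint with $\pi_C<1/2$. For every other constraint, select one of its coordinates with $p_i\ge1/14$. Then discard one constraint from each conflicting pair of selected coordinates. At most $196\Psi$ constraints are discarded, and the rest are simultaneously satisfiable. Thus $\gamma M\le196\Psi$. Since $\sum_{i\in I}p_i^2\le\sum_C\pi_C^2\le2M+2\sum_C(\pi_C-1)^2$, we get

$$
k+\|p\|^2\le9M+2\Psi\le1766\,\Psi/\gamma .
$$

On the other hand,

$$
D(x)\le2D(\tilde x)+2\|x-\tilde x\|^2\le2\delta^2(k+\|p\|^2).
$$

So $\Psi/D\ge\theta:=\gamma/(3532\,\delta^2)$, and (4) gives the claimed bound on $\theta$. ∎

We use the following form of Gap-ETH [4, 14]. It follows from the usual form, with linearly many clauses, by the reduction to bounded occurrence in [16].

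**Gap-ETH.** *There are constants $\Delta,\gamma,\alpha_0>0$ such that no deterministic algorithm with running time $O(2^{\alpha_0M})$ distinguishes satisfiable $\Delta$-systems from $\gamma$-far ones.*

**Theorem 2.** *Assume Gap-ETH. There is $c_1>0$ such that the following statements hold for deterministic algorithms.*

*(i) Fix a rational $\rho>0$. No algorithm finds relative $\epsilon$-approximate solutions on $[-\rho,\rho]^n$, for all $n$ and $\epsilon$, in time $2^{c_1/(\epsilon\rho^2)}\mathrm{poly}(L)$.*

*(ii) Let $\rho_n>0$ be rational and computable in time $\mathrm{poly}(n)$. No polynomial-time algorithm has relative error $o(\min\{1,1/(\rho_n^2\log n)\})$ on $[-\rho_n,\rho_n]^n$.*

*(iii) Let $B_n\subset\mathbb R^n$ be boxes computable in time $\mathrm{poly}(n)$, with $\kappa(B_n)/\log n\to\infty$. No polynomial-time algorithm has relative error $c_1$ on these boxes.*

**Proof.** By Lemma 1, a solution $x$ with relative error below $c_0/(1+S_k)$ decides the gap problem: it suffices to test whether $f(x)<\lambda_0+\theta$.

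For (i), take $n=k=7M$ and $\epsilon=c_0/(2+2k\rho^2)$. The running time is $2^{14c_1M/c_0}\mathrm{poly}(M)$, which contradicts Gap-ETH if $14c_1<c_0\alpha_0$.

For (ii) and (iii), take $n=2^{\lceil\alpha M\rceil}$ with a constant $\alpha\in(0,1)$. For large $M$ we have $k\le n$, and the construction and the algorithm together take time $n^{O(1)}$, with an exponent independent of $\alpha$. Choose $\alpha$ so that this time is $O(2^{\alpha_0M})$. Note that $k\le(7/\alpha)\log n$.

In case (ii), $1+S_k\le(8/\alpha)\max\{1,\rho_n^2\log n\}$, so the assumed accuracy suffices for large $M$. In case (iii), $k\le\kappa(B_n)$ for large $M$. Then $S_k\le1$ by (3), and any $c_1<c_0/2$ suffices. ∎

## 3. Approximation scheme

We now give an algorithm that matches Theorem 2. The first step is to choose a suitable inner box. For quadratic forms, write $q\preccurlyeq q'$ if $q'-q$ is a positive semidefinite form plus a nonnegative combination of products $\ell_i\ell_j$. This implies $q\le q'$ on $K$.

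**Lemma 3.** *One can compute in polynomial time rational vectors $x^0$ and $d>0$ such that $[x^0-d,x^0+d]\subseteq B$ and the linear map*

$$
\zeta=\zeta(w)=\mathrm{Diag}(d)^{-1}(y-zx^0)
$$

*satisfies $\|\zeta\|^2\preccurlyeq\omega\|w\|^2$, where $\omega=24\kappa/D(x^0)$.*

**Proof.** Choose a rational $\delta>0$ with $s^2/(3\kappa)\le\delta^2\le s^2/(2\kappa)$. Let $j$ be the number of indices with $r_i<\delta$. By (1), $j\le\kappa+j/2$, and hence $j\delta^2\le s^2$.

Put $d_i=\min\{\delta,(u_i-l_i)/2\}$, and let $x_i^0$ be the point of $[l_i+d_i,u_i-d_i]$ nearest to $a_i$. For $i>j$ we have $d_i=\delta$ and $x_i^0=a_i$. For $i\le j$ we have $|x_i^0-a_i|\le\delta$. Thus $D(x^0)\le(s+\sqrt j\,\delta)^2\le4s^2$.

If $d_i<\delta$, then $i\le j$ and $z^2-\zeta_i^2=(u_iz-y_i)(y_i-l_iz)/d_i^2$, so $\zeta_i^2\preccurlyeq z^2$. If $d_i=\delta$, then

$$
\delta^2\zeta_i^2\preccurlyeq2(y_i-a_iz)^2+2(x_i^0-a_i)^2z^2 .
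$$

Summing over $i$ gives

$$
\delta^2\|\zeta\|^2\preccurlyeq2\big(\|y-za\|^2+s^2z^2\big)=2\|w\|^2-4z\,a^T(y-za)\preccurlyeq2\|w\|^2.
$$

The last step holds because $a_i>0$ implies $a_i=l_i$, and $a_i<0$ implies $a_i=u_i$. Finally, $2/\delta^2\le6\kappa/s^2\le\omega$. ∎

Let $\lambda<f(x^0)$. In the coordinates $(\zeta,z)$, the coefficient of $z^2$ in $q_\lambda$ is $\beta=D(x^0)(f(x^0)-\lambda)>0$. Completing the square gives a vector $h$ and a symmetric matrix $H$ with

$$
q_\lambda(w)=\beta(z+h^T\zeta)^2+\zeta^TH\zeta.\tag{5}
$$

Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $H$. The next lemma is the key observation. It uses only the inclusion $[x^0-d,x^0+d]\subseteq B$.

**Lemma 4.** *If $\mu_j<-\beta/j$ for some $j$, then there is $x\in B$ with $f(x)<\lambda$. For rational $\lambda$, the condition can be tested, and such a point found, in polynomial time.*

**Proof.** The matrix $H+(\beta/j)I_n$ is negative definite on a subspace $V$ of dimension $j$. A vertex $\zeta$ of the $j$-dimensional polytope $V\cap[-1,1]^n$ has at least $j$ coordinates equal to $\pm1$. Therefore

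$$
\zeta^TH\zeta<-(\beta/j)\|\zeta\|^2\le-\beta .
$$

Replacing $\zeta$ by $-\zeta$ if necessary, assume $h^T\zeta\le0$, and put $z=1-h^T\zeta\ge1$. Then $x=x^0+\mathrm{Diag}(d)\zeta/z$ lies in $B$, and (5) is negative. Symmetric Gaussian elimination tests the condition and gives a rational basis of $V$. Linear programming gives the vertex. ∎

If Lemma 4 produces no point, the eigenvalues decay fast enough for a search.

**Lemma 5.** *Let $\Gamma>0$ and $\epsilon\in(0,1]$ be rational inputs. In time $2^{O(\kappa/\epsilon)}\mathrm{poly}(L)$, one can either find $x\in B$ with $f(x)<f(x^0)-\Gamma$, or correctly conclude that $f(x^0)-\underline p\le(1+\epsilon)\Gamma$.*

**Proof.** Put $\lambda=f(x^0)-\Gamma$, so that $\beta\omega=24\kappa\Gamma$. By Lemma 4, we may assume $\mu_j\ge-\beta/j$ for all $j$. Let $k=\lceil48\kappa/\epsilon\rceil$ and $\Lambda=\mathrm{Diag}(1,1/2,\dots,1/k)$. We compute a rational $k\times n$ matrix $U$ with

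$$
U^TU\preceq2I_n,\qquad H+\frac\beta kI_n+\beta U^T\Lambda U\succeq0.\tag{6}
$$

To see that this is possible, first take as rows the first $k$ orthonormal eigenvectors of $H$, padded with zero rows if $k>n$. The second matrix in (6) is then at least $\beta I_n/(k^2+k)$. So (6) still holds if $U$ is within $1/(10k^2)$, in spectral norm, of the corresponding eigenvector matrix of a symmetric matrix within $\beta/(10k^2)$ of $H$. An eigendecomposition of this accuracy takes polynomial time, for example by Jacobi's method [8].

For $\tau\in\mathbb R^k$, define

$$
G_\tau(w)=q_\lambda(w)+\frac\beta k\|\zeta\|^2+\beta\sum_{j=1}^k\frac{((U\zeta)_j-\tau_j)^2}{j}.
$$

Clearly $G_\tau\ge q_\lambda$, and $G_\tau$ is convex by (5) and (6).

Choose rational $\nu_j>0$ with $\omega j/(4k^2)\le\nu_j^2\le\omega j/k^2$. Let $\mathcal N$ be the set of points $\tau=(\nu_jm_j)_{j\le k}$ with $m\in\mathbb Z^k$ and $\|\tau\|^2\le2\omega$. Each of them satisfies $\sum_jjm_j^2\le8k^2$. Hence

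$$
|\mathcal N|\le e^{8k}\prod_{j=1}^k\sum_{m\in\mathbb Z}e^{-jm^2/k}
\le e^{8k}\prod_{j=1}^k\Big(1+\sqrt{\pi k/j}\Big)
\le e^{8k}3^k\sqrt{k^k/k!}\le e^{10k}.
$$

The set can be listed coordinate by coordinate, since every admissible prefix extends by zeros.

For each $\tau\in\mathcal N$, minimize $G_\tau$ over the polytope $K\cap\{z\le1\}$. This convex quadratic program is exactly solvable in polynomial time [12]. If some minimum is negative, its minimizer has $q_\lambda(w)<0$, and we return $x=y/z$.

Otherwise, let $w^*\in K$ be a unit vector with $g(w^*)=\underline p$. By Lemma 3, $\|\zeta(w^*)\|^2\le\omega$. Rounding each coordinate of $U\zeta(w^*)$ toward zero, to a multiple of $\nu_j$, gives some $\tau\in\mathcal N$. Then

$$
0\le G_\tau(w^*)\le\underline p-\lambda+\frac{2\beta\omega}{k}\le\underline p-f(x^0)+(1+\epsilon)\Gamma. \qquad∎
$$

**Theorem 6.** *For every box and every rational $\epsilon\in(0,1]$, a relative $\epsilon$-approximate solution of (BTLS) can be found deterministically in time $2^{O(\kappa/\epsilon)}\mathrm{poly}(L)$.*

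**Proof.** On the grid $\prod_i\{l_i,(l_i+u_i)/2,u_i\}$, the values of $f$ are rationals of polynomial length. If they all equal $\lambda$, then the quadratic polynomial $q_\lambda(x,1)$ vanishes identically, and every feasible point is optimal. We may thus assume $R\ge R_0$ for an explicit $R_0=2^{-\mathrm{poly}(L)}$.

Put $\Gamma^*=f(x^0)-\underline p\le R$. We maintain an interval $[\Gamma_-,\Gamma_+]$ and a point $x\in B$ such that

$$
f(x)\le f(x^0)-\Gamma_-,\qquad \Gamma^*\le(1+\epsilon/2)\Gamma_+ .
$$

Start with $[0,f(x^0)]$ and $x=x^0$. Applying Lemma 5 at the midpoint, with accuracy $\epsilon/2$, halves the interval. After polynomially many steps its length is at most $\epsilon R_0/2$. At that point,

$$
f(x)-\underline p\le(\Gamma^*-\Gamma_+)+(\Gamma_+-\Gamma_-)\le\frac{\epsilon\Gamma^*}{2}+\frac{\epsilon R_0}{2}\le\epsilon R. \qquad∎
$$

Since $\kappa<\rho^{-2}$ on $[-\rho,\rho]^n$, Theorem 6 matches Theorem 2(i). The counterparts of (ii) and (iii) are immediate.

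**Corollary 1.** *For every constant $c>0$, relative error $c/(\rho^2\log n)$ is attainable in polynomial time on $[-\rho,\rho]^n$, $n\ge2$. On any family of boxes with $\kappa=O(\log n)$, (BTLS) has a polynomial-time approximation scheme.*

## 4. Limits of improved SDP relaxations

In this section we show, with no complexity assumption, how little can be gained by multiplying constraints before lifting.

Let $\mathcal P_t$ be the set of sums of polynomials of the following two types, each of degree at most $2t$:

- $p(w)^2\,\Pi(w)$, where $\Pi$ is a product of an even number, possibly zero, of the forms $\ell_i$, with repetitions allowed;
- $(\|w\|^2-1)\,p(w)$.

Here $p$ is an arbitrary polynomial. Note that $\mathcal P_t\mathcal P_{t'}\subseteq\mathcal P_{t+t'}$. For $t\ge1$, the moment relaxation of order $t$ is

$$
(\mathrm{SDP}_t)\qquad \inf\ \mathcal L(g)\qquad\text{s.t.}\quad \mathcal L(1)=1,\quad \mathcal L\ge0\ \text{ on }\mathcal P_t,
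$$

where $\mathcal L$ ranges over linear functionals on polynomials of degree at most $2t$. Its worst-case relative error on $B$ is

$$
E_t(B)=\sup_{A,b:\ R>0}\frac{\underline p-v(\mathrm{SDP}_t)}{R}.
$$

Call a matrix $W\succeq0$ *admissible* if $\ell_i^TW\ell_j\ge0$ for all $i,j$. The relaxation (ISDP) of [20] minimizes the linearization of $g$ over pairs $(W,\bar w)$ satisfying $\mathrm{Tr}\,W=1$, $W\succeq\bar w\bar w^T$, some of the inequalities $\ell_i^TW\ell_j\ge0$, and the second-order cone constraints

$$
\|W\ell_i\|\le\ell_i^T\bar w,\qquad i=1,\dots,2n.\tag{7}
$$

It turns out that (7) adds nothing once all pairwise products are present.

**Proposition 1.** *For every admissible $W$ of trace one, there is $\bar w$ satisfying $W\succeq\bar w\bar w^T$ and (7). Consequently, $v(\mathrm{ISDP})\le v(\mathrm{SDP}_1)$.*

**Proof.** Put $v_i=W^{1/2}\ell_i$, so that $v_i^Tv_j\ge0$. Choose unit vectors $n_i$ with $\|W\ell_i\|=n_i^TW^{1/2}v_i$. Since $\|W^{1/2}\|_F=1$, every $\alpha\ge0$ satisfies

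$$
\sum_i\alpha_i\|W\ell_i\|\le\Big\|\sum_i\alpha_iv_in_i^T\Big\|_F
=\Big(\sum_{i,j}\alpha_i\alpha_j(v_i^Tv_j)(n_i^Tn_j)\Big)^{1/2}
\le\Big\|\sum_i\alpha_iv_i\Big\|.
$$

By the minimax theorem, some $\xi$ with $\|\xi\|\le1$ has $v_i^T\xi\ge\|W\ell_i\|$ for all $i$. Take $\bar w=W^{1/2}\xi$. For the last assertion, apply this to $W=\mathcal L(ww^T)$. ∎

We use the following theorem of Grigoriev [9] and Schoenebeck [17]. There are constants $d_0$ and $\alpha>0$ such that a random system of $d_0N$ equations $v_iv_jv_k=\pm1$ in $v\in\{\pm1\}^N$ has both properties below, with probability tending to one.

(a) Every assignment violates at least a fraction $0.4$ of the equations.

(b) There is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $\alpha N$ with $\tilde{\mathbb E}1=1$. Within this degree, it is nonnegative on squares and vanishes on multiples of each $v_i^2-1$ and of each equation.

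**Theorem 7.** *There are absolute constants $c_2,C_1>0$ such that, for every box and every $t$ with $1\le t\le k^*/C_1$,*

$$
E_t(B)\ge c_2\min\{1,\kappa/t\}.
$$

**Proof.** In the random system, an equation shares variables with at most $9d_0$ others in expectation. Delete every equation that shares variables with at least $\Delta=180d_0$ others. By Markov's inequality, with probability at least $1/2$, at most a tenth of the equations are deleted. So for every large $N$ there is a $0.3$-far $\Delta$-system with $M\le d_0N$ that satisfies (b).

Choose such a system with $\alpha N\ge12t$ and $k=7M\le C_1t$, and apply Lemma 1. We claim that $v(\mathrm{SDP}_t)\le\lambda_0$.

Define a polynomial map $x(v)$ as follows. If the coordinate $i\in I$ represents a local assignment, let $p_i$ be its cubic indicator polynomial. For $i\notin I$, let $p_i=0$. Write $D$ for $D(x(v))$ and put $Z=\tilde{\mathbb E}D^t$. Then $Z\ge1$, since $D^t-1$ is a sum of squares. Let $\mathcal L$ vanish on forms of odd degree, and for a form $P$ of degree $2j\le2t$ set

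$$
\mathcal L(P)=Z^{-1}\,\tilde{\mathbb E}\big[P(x(v),1)\,D^{t-j}\big].
$$

Then $\mathcal L(1)=1$, and $\mathcal L$ vanishes on the multiples of $\|w\|^2-1$.

Consider a term $p^2\Pi$, where $\Pi$ has $2j$ factors. The cross term between the even and odd parts of $p$ has value zero. So we may assume that all homogeneous components $p^{(i)}$ of $p$ have the parity of $d=\deg p$. With $\hat p=\sum_ip^{(i)}(x(v),1)D^{(d-i)/2}$, we have

$$
\mathcal L(p^2\Pi)=Z^{-1}\,\tilde{\mathbb E}\big[\hat p^{\,2}\,\Pi(x(v),1)\,D^{t-j-d}\big].
$$

Each factor of $\Pi$ has the form $\alpha'p_i+\alpha''(1-p_i)$ with $\alpha',\alpha''\ge0$. On $\{\pm1\}^N$ it equals the square of $\sqrt{\alpha'}\,p_i+\sqrt{\alpha''}(1-p_i)$. Thus the bracket agrees on $\{\pm1\}^N$ with a sum of squares of degree at most $12t$. By (b), $\mathcal L$ is feasible.

On $\{\pm1\}^N$, the polynomial $\Psi(x(v))$ counts the violated equations. So (b) also gives $\tilde{\mathbb E}[\Psi D^{t-1}]=0$, and $\mathcal L(g)=\lambda_0$, as claimed.

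It follows that $\underline p-v(\mathrm{SDP}_t)\ge\theta>0$. In particular $R>0$, because the relaxation is exact when $f$ is constant. Lemma 1 and (3) now give

$$
E_t(B)\ge\frac{c_0}{1+S_k}\ge\frac{c_0}{1+C_1t/\kappa}. \qquad∎
$$

## 5. Matching convergence rate

We now prove that the rate $\kappa/t$ is always achieved. Two lemmas are needed. The first concerns forms with one negative square. It is a statement of S-lemma type (compare [18]), and we include a direct proof.

**Lemma 8.** *Let $W$ be admissible and $P\succeq0$. If $w^TPw\ge(h^Tw)^2$ on $K$, then $\mathrm{Tr}(PW)\ge h^TWh$.*

**Proof.** Let $\mathcal C$ be the cone generated by the vectors $W^{1/2}\ell_i$. Its dual is $\mathcal C^*=\{\xi:W^{1/2}\xi\in K\}$, and admissibility gives $\mathcal C\subseteq\mathcal C^*$. By Moreau's decomposition, $W^{1/2}h=\xi_1-\xi_2$ with orthogonal $\xi_1\in\mathcal C$ and $\xi_2\in\mathcal C^*$.

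For $\xi_i\ne0$, the vector $w_i=W^{1/2}\xi_i/\|\xi_i\|$ lies in $K$ and has $(h^Tw_i)^2=\|\xi_i\|^2$. Summing over these indices,

$$
\mathrm{Tr}(PW)\ge\sum_iw_i^TPw_i\ge\|\xi_1\|^2+\|\xi_2\|^2=h^TWh. \qquad∎
$$

The second lemma gives a polynomial partition of unity on a ball. It follows the method of [5], with a Jackson kernel. Let $\mathcal Q_d$ be the set of polynomials $U(\phi)^2+(1-\|\phi\|^2)V(\phi)^2$ with $\deg U\le d$ and $\deg V\le d-1$.

**Lemma 9.** *Let $m\ge1$, $N\ge2$ and $d=m(N-1)$. There are a bounded random vector $\tau\in\mathbb R^m$ and random polynomials $\sigma\in\mathcal Q_d$, $\sigma'\in\mathcal Q_{d+1}$ with bounded coefficients such that, identically in $\phi\in\mathbb R^m$,*

$$
\mathbb E\,\sigma=1,\qquad \mathbb E\big[\sigma\|\phi-\tau\|^2+\sigma'\big]=\nu,
$$

*where $\nu\le180/N^2$ is a constant.*

**Proof.** The function

$$
F(\cos\theta)=\Big(\frac{\sin(N\theta/2)}{N\sin(\theta/2)}\Big)^2
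$$

is a polynomial of degree $N-1$ in $\cos\theta$. Let $(\tau,\tau_0)$ be uniform on the unit sphere of $\mathbb R^{m+1}$. Its angle $\theta$ with a fixed unit vector has density proportional to $\sin^{m-1}\theta$. Let $p$ be the multiple of $F^m$ with $\mathbb E\,p(\cos\theta)^2=1$, and put $\nu=\mathbb E[p(\cos\theta)^2(2-2\cos\theta)]$.

We have $F\ge(2/\pi)^2$ for $\theta\le\pi/N$, and $F\le(\pi/(N\theta))^2$ on $(0,\pi]$. Therefore

$$
\int_0^\pi F^{2m}\sin^{m-1}\theta\,d\theta\ge\frac{(2/\pi)^{5m}}m\Big(\frac\pi N\Big)^m,
$$

$$
\int_{3\pi/N\le\theta\le\pi}\theta^2F^{2m}\sin^{m-1}\theta\,d\theta\le\frac{3^{2-3m}}{3m-2}\Big(\frac\pi N\Big)^{m+2}.
$$

Since $(\pi/2)^5<27$, angles above $3\pi/N$ contribute at most $9\pi^2/N^2$ to $\nu$. So do the smaller angles, and hence $\nu\le180/N^2$.

For $\|\phi\|\le1$, put $\psi=\sqrt{1-\|\phi\|^2}$. A polynomial of degree at most $d$ in $(\phi,\psi)$ can be written as $U(\phi)+\psi V(\phi)$. Averaging its square over the two signs of $\psi$ gives an element of $\mathcal Q_d$. Let $\sigma$ and $\sigma'$ be these averages for

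$$
p(\tau^T\phi+\tau_0\psi)\qquad\text{and}\qquad(\psi-\tau_0)\,p(\tau^T\phi+\tau_0\psi),
$$

respectively. As $(\phi,\pm\psi)$ are unit vectors, both identities hold on the unit ball. They therefore hold as polynomial identities. ∎

**Theorem 10.** *There is an absolute constant $C_2$ such that $E_t(B)\le C_2\kappa/t$ for every box and every $t\ge1$.*

**Proof.** Let $\mathcal L$ be feasible for $(\mathrm{SDP}_t)$, and fix $\lambda<\underline p$. In the notation of Section 3, put

$$
\xi=\zeta/\sqrt\omega,\qquad \eta=\beta\omega=24\kappa(f(x^0)-\lambda).
$$

By Lemma 3, $1-\|\xi\|^2\in\mathcal P_1$. By Lemma 4, the $j$-th eigenvalue of $\omega H$ is at least $-\eta/j$.

Let $k=2^J$ be the largest power of two not exceeding $\max\{1,(t-1)/3\}$. Then $k\ge t/6$. Expand $\xi$ in an orthonormal eigenbasis of $H$, ordered by increasing eigenvalue. For $0\le i<J$, let $\phi_i\in\mathbb R^{2^i}$ consist of the coordinates $2^i,\dots,2^{i+1}-1$, where coordinates beyond $n$ are zero. Each $\phi_i$ is linear in $w$, and $1-\|\phi_i\|^2\in\mathcal P_1$. Define

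$$
q=q_\lambda+\frac\eta k\|\xi\|^2,\qquad P=q+\eta\sum_{i<J}2^{-i}\|\phi_i\|^2 .
$$

The form $q$ is nonnegative on $K$, and $P$ is positive semidefinite by (5).

Apply Lemma 9 independently to each $\phi_i$, with $N_i=\lceil(3/2)^{J-i}\rceil$, to obtain $\tau_i,\sigma_i,\sigma_i'$. These choices give

$$
\sum_{i<J}2^i(N_i-1)\le k\sum_{j\ge1}(3/4)^j=3k,\qquad
\sum_{i<J}\frac{2^{-i}}{N_i^2}\le\frac1k\sum_{j\ge1}(8/9)^j=\frac8k.\tag{8}
$$

Hence $\sigma=\prod_i\sigma_i(\phi_i)$ belongs to $\mathcal P_{t-1}$, and the matrix $W=\mathcal L(\sigma ww^T)$ is admissible. When $J=0$, the product is simply $1$.

We claim that, for every outcome of the random choices,

$$
\mathcal L(\sigma G)\ge0,\qquad\text{where }G=q+\eta\sum_{i<J}2^{-i}\|\phi_i-\tau_i\|^2.\tag{9}
$$

For $J=0$ we have $G=P$, and the claim is clear. Otherwise, stack the vectors $\sqrt{\eta2^{-i}}\,\phi_i$ into a vector $\Theta w$, and the vectors $\sqrt{\eta2^{-i}}\,\tau_i$ into $\bar\tau$. Choose a unit vector $e$ with $\bar\tau=\|\bar\tau\|e$. Since $q=P-\|\Theta w\|^2$,

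$$
G=\big[P-(e^T\Theta w)^2\big]+\big(e^T\Theta w-\|\bar\tau\|\big)^2 .
$$

The bracket is at least $q$, so it is nonnegative on $K$, and Lemma 8 applies to it. The other term is the square of an affine function. This proves (9).

Now take expectations in (9). By independence, Lemma 9, the inequalities $\mathcal L(\sigma_i')\ge0$, and (8),

$$
0\le\mathcal L(q)+\eta\sum_{i<J}2^{-i}\frac{180}{N_i^2}\le\mathcal L(g)-\lambda+\frac{1441\,\eta}{k}.
$$

Let $\lambda$ increase to $\underline p$. The limit of $\eta$ is at most $24\kappa R$, and $k\ge t/6$, so the theorem follows. ∎

Combining Theorems 7 and 10 gives the exact order.

**Corollary 2.** *If $\max\{1,\kappa\}\le t\le k^*/C_1$, then $E_t(B)=\Theta(\kappa/t)$, with absolute constants. In particular, $E_t([-1,1]^n)=\Theta(1/t)$ for $1\le t\le n/C_1$.*

**Remark 1.** On $[-\rho,\rho]^n$, apply Lemma 4 with $x^0=0$, $d_i=\rho$ and $j=1$. It shows that the unconstrained total least squares value is at least $\underline p-R/\rho^2$. For $\rho\ge1$ and $n\ge C_1$, Proposition 1 and Theorem 7 give instances on which (ISDP) has relative error $\Omega(\rho^{-2})$. On these cubes, the worst-case relative error of the bound (ISDP) is therefore within a constant factor of that of a single singular value decomposition.

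## 6. Conclusion

How far the $4/7$ guarantee for (BTLS) can be improved depends on the box. On the unit box, the best polynomial-time relative error has order $1/\log n$, assuming Gap-ETH. Under the same assumption, approximation schemes for centered cubes cease to exist when the half-width is $o((\log n)^{-1/2})$. Unconditionally, the SDP relaxations of order $t\le n/C_1$ have worst-case relative error $\Theta(1/t)$ on the unit box.

We have not optimized the constants, and Theorem 6 is not proposed as a practical method. Our results do not determine the best constant error for boxes with large $\kappa$. Two further questions are whether Theorem 2(i) follows from the ordinary exponential time hypothesis, and what the complexity is on boxes with very unequal sides when $\epsilon$ is much smaller than $\kappa/k^*$.
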